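# Limits of Low-Rank Approximation Pursuit for Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximation pursuit (LRAP) is a greedy method for tensor sensing and tensor completion that selects $s$ terms of the t-SVD of the residual in each iteration. This paper asks how far its guarantees can be improved for completion.

We first embed every sensing problem with a rational measurement operator in a larger completion problem. For any prescribed number of nondegenerate iterations, LRAP has exactly the same relative residuals and errors on both. The new target has the same tubal rank and is perfectly incoherent, and each frontal slice of the sampling set is a dense expander. Consequently, for $s=1$, any finite strictly decreasing positive rational sequence of squared relative residuals occurs on a rank-one problem that nuclear norm minimization solves exactly, while the corresponding LRAP estimates are orthogonal to the target.

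We then study the rate for small $p=s/\min(n_1,n_2)$. When the other two dimensions are unrestricted, the worst asymptotic factor for the squared residual is $1-p-\Theta(p^{3/2})$. For the economic version, the coefficient of $p^{3/2}$ lies asymptotically between $\pi/2$ and $\sqrt{8/3}$.

## I. Introduction

Tensor completion seeks a tensor $\mathcal Y\in\mathbb R^{n_1\times n_2\times n_3}$ of low tubal rank from its entries in a set $\Omega$. Tensor sensing replaces the sampling operator $P_\Omega$ by an arbitrary linear map $\Phi$:
$$\min_{\mathcal X}\ \operatorname{rank_t}(\mathcal X)\quad\text{such that}\quad \Phi(\mathcal X)=\Phi(\mathcal Y).$$

Xu [1] treats both problems with a standard and an economic version of LRAP, extending the matrix methods of [2], [3]. Put $n=\min(n_1,n_2)$. Theorem 3 of [1] states that the residuals satisfy
$$\|\mathcal R_{k+1}\|^2\le(1-1/n)^k\|\mathcal R_1\|^2. \tag{1}$$
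Using all $s$ selected terms in that argument replaces $1/n$ by $p=s/n$. Theorem 4 of [1] converts (1) into an error bound under the tensor restricted isometry property (TRIP).

Entry sampling fails TRIP as soon as one entry is missing. One would therefore like guarantees for completion under incoherence and well-distributed sampling. Such guarantees exist for other methods. Expander sampling sets suffice for incoherent matrices [7], [8], and random samples suffice for tensor nuclear norm minimization [6].

We show that, for LRAP, completion from dense expanders already contains general rational sensing. Derksen [9] reduced affine rank minimization to matrix completion. That reduction concerns the optimal rank, whereas ours preserves the rank of the target and the iterates of the algorithm. One consequence is an analogue of the theorem of Greenbaum, Pták and Strakoš on convergence curves of GMRES [12].

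It remains to ask how much (1) can be improved as a function of $n$ and $s$. Lower bounds for matching pursuit are known for the coordinate dictionary [10], where the number of steps is at most the dimension, and for specially designed dictionaries [11]. Here the dictionary is prescribed, and the number of iterations is arbitrarily large compared with $n$.

The contributions are:

- An exact embedding of rational sensing problems in completion problems, valid for any prescribed number of nondegenerate iterations (Theorem 1).
- Examples with $s=1$ showing that incoherence and dense expander sampling give neither a size-independent rate nor a substitute for TRIP (Corollary 1).
- An improvement of the asymptotic factor to $1-p-\frac\pi2p^{3/2}+O(p^2)$ for every sensing problem with $p\le1/3$ (Theorem 2).
- Completion problems showing that, for small $p$, this improvement has the optimal order. For the economic version its coefficient is within four percent of optimal as $p\to0$ (Theorem 3).

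These are worst-case results on large tensors with designed sampling sets. They do not concern uniformly random sampling.

Section II fixes notation. Section III constructs the embedding. Section IV proves the improved rate, and Section V proves the lower bounds.

## II. Notations and Preliminaries

### A. T-product and t-SVD

We use the t-product $*$, the transpose and the t-SVD of [4], [5]. The *Fourier slices* of a tensor are its frontal slices after a discrete Fourier transform of the tubes. The t-product and the t-SVD act on each Fourier slice separately.

The Frobenius norm is $\|\cdot\|$. The inner product of two tensors is the mean of the inner products of their Fourier slices. We write $\|\mathcal X\|_{\rm op}$ for the largest spectral norm of a Fourier slice. Its dual norm $\|\mathcal X\|_*$ is the mean of their nuclear norms.

Let $\sigma_j(\mathcal X)$ be the norm of the $j$-th singular tube. It is the root mean square of the $j$-th singular values of the Fourier slices. The von Neumann and Cauchy–Schwarz inequalities give
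$$\langle\mathcal X,\mathcal X'\rangle\le\sum_j\sigma_j(\mathcal X)\sigma_j(\mathcal X'). \tag{2}$$

A tensor is *perfectly incoherent* if, in each of the two partially orthogonal factors of a reduced t-SVD, all horizontal slices have the same norm. This is the best case of the incoherence condition in [6].

### B. The pursuit

Let $G$ be a positive semidefinite operator on tensors, and put $\|\mathcal X\|_G^2=\langle\mathcal X,G\mathcal X\rangle$. The *pursuit for $(G,\mathcal Y)$* starts from $\widehat{\mathcal Y}_0=0$. Iteration $k$ has two steps.

1. Put $\mathcal E_k=\mathcal Y-\widehat{\mathcal Y}_{k-1}$. The new *atoms* are the $s$ leading terms of the t-SVD of $G\mathcal E_k$.
2. Choose $\widehat{\mathcal Y}_k$ to minimize $\|\mathcal Y-\widehat{\mathcal Y}_k\|_G$. The *standard* version minimizes over the span of all atoms so far. The *economic* version minimizes over the span of $\widehat{\mathcal Y}_{k-1}$ and the new atoms.

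Algorithm 1 of [1] is the case in which $G$ is the orthogonal projector $\Phi^{-1}\Phi$, where we read $\Phi^{-1}$ as the Moore–Penrose inverse. Then $\mathcal R_k=G\mathcal E_k$ and $\|\mathcal R_k\|=\|\mathcal E_k\|_G$. Completion is the case $G=P_\Omega$. As in (1), the number of iterations is unrestricted.

An iteration is *nondegenerate* if its minimizer is unique and every Fourier slice of $G\mathcal E_k$ has $\sigma_1>\dots>\sigma_s>\sigma_{s+1}$. Here $\sigma_{n+1}=0$.

## III. Tensor Sensing as Tensor Completion

**Theorem 1.** *Let $G\ne0$ be a positive semidefinite operator with rational entries on $\mathbb R^{n_1\times n_2\times n_3}$, for example $\Phi^{-1}\Phi$ with $\Phi\ne0$ rational. Let $\mathcal Y\ne0$ and $0<\epsilon<1/2$. Suppose that the first $K$ iterations of either version for $(G,\mathcal Y)$ are nondegenerate.*

*For every sufficiently large prime $T$ there are a linear isometry $\iota$ into some space $\mathbb R^{N_1\times N_2\times n_3T}$ and a sampling set $\Omega$ with the following properties.*

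*(a) The tensor $\iota(\mathcal Y)$ is perfectly incoherent and has the same tubal rank as $\mathcal Y$. Its fraction of nonzero entries stays bounded away from zero as $T\to\infty$.*

*(b) Each frontal slice of $\Omega$ is a biregular bipartite graph of density at least $1-\epsilon$. Its adjacency matrix has $\sigma_2/\sigma_1\le\sqrt{2/(T-1)}$.*

*(c) For $k\le K$, the $k$-th estimate for $(P_\Omega,\iota(\mathcal Y))$ is $\iota(\widehat{\mathcal Y}_k)$. The two runs have equal errors and equal relative residuals.*

*(d) The minimizers of $\|\cdot\|_*$ among completions of $P_\Omega\iota(\mathcal Y)$ are exactly the images under $\iota$ of its minimizers on $\{\mathcal X:G\mathcal X=G\mathcal Y\}$.*

We give the construction and one lemma before the proof.

### A. Construction

Rational elimination gives
$$G=\sum_\alpha c_\alpha\,\mathcal A_\alpha\langle\mathcal A_\alpha,\cdot\rangle,$$
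with rational $c_\alpha>0$ and linearly independent tensors $\mathcal A_\alpha$. After rescaling, their entries are even integers. Put $\beta=\epsilon/(n_1n_2)$ and $\ell=\lfloor\sqrt{\beta T}\rfloor$. Let
$$H=\{\pm1\}\times\mathbb Z_{n_3}\times\mathbb Z_M,$$
where $M$ is chosen below.

A *row pattern* occupies $n_1\ell$ positions of $\mathbb Z_T$. Each occupied position has a color $i\in\{1,\dots,n_1\}$ and a label $(\eta,t,h)\in H$, and each color is used exactly $\ell$ times. *Column patterns* are defined in the same way with $n_2$ colors. The $N_1$ row patterns and the $N_2$ column patterns index the first two modes of the new tensors. Tubes are indexed by the cyclic group $\mathbb Z_{n_3}\times\mathbb Z_T$.

Set $\mathcal U(a,i,(t,z))=\eta/\sqrt{\ell N_1}$ if the row pattern $a$ has color $i$ and a label $(\eta,t,h)$ at position $z$. All other entries are zero. Define $\mathcal V$ likewise from the column patterns.

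The vectors $u_{i,t,z}=\mathcal U(\cdot,i,(t,z))$ are mutually orthogonal. For equal positions their supports are disjoint, and for different positions the signs cancel. Hence $\mathcal U^T*\mathcal U=\mathcal I$. The same holds for $\mathcal V$ and its vectors $v_{j,t,z}$. Extend a tensor $\mathcal X$ of the original size by zero to $z\ne0$, and put
$$\iota(\mathcal X)=\mathcal U*\mathcal X*\mathcal V^T.$$
This map preserves the t-SVD, the Frobenius norm and the nuclear norm.

A *match* of patterns $a$ and $b$ is a position occupied by both. Write $i,(\eta,t,h)$ and $j,(\eta',t',h')$ for their colors and labels there, and define
$$\mathcal S(a,b)=\sum_{\text{matches}}\eta\eta'\,\delta_{i,j,t'-t},\qquad \mu(a,b)=\sum_{\text{matches}}(h'-h)\in\mathbb Z_M.$$
Here $\delta_{i,j,t}$ is a coordinate tensor. For $g=(t,z)$, let $gb$ be obtained from $b$ by adding $z$ to every position and $t$ to every $\mathbb Z_{n_3}$ label. Expanding the t-product gives
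$$\iota(\mathcal X)(a,b,g)=\frac{\langle\mathcal S(a,gb),\mathcal X\rangle}{\ell\sqrt{N_1N_2}}. \tag{3}$$
Thus a single entry of $\iota(\mathcal X)$ can be a general integer measurement of $\mathcal X$.

Choose $a$ and $b$ uniformly. The numbers of matches with given color pairs converge to independent Poisson variables of mean $\beta$, since each joint factorial moment of total order $k$ tends to $\beta^k$. Given the matches, the label differences are independent and uniform. Hence every fixed integer tensor occurs as $\mathcal S$ with probability bounded away from zero as $T\to\infty$. These probabilities are rational and do not depend on $M$.

Put
$$\theta=\min_\alpha\frac{\Pr(\mathcal S=\mathcal A_\alpha)}{c_\alpha},\qquad w_\alpha=\frac{\theta c_\alpha}{\Pr(\mathcal S=\mathcal A_\alpha)}\le1.$$
Let $M$ be a common denominator of the $w_\alpha$, and choose sets $B_\alpha\subset\mathbb Z_M$ of size $w_\alpha M$. Declare $(a,b,g)\in\Omega$ if either

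- $\mathcal S(a,gb)=0$, or
- $\mathcal S(a,gb)=\pm\mathcal A_\alpha$ and $\mu(a,gb)\in B_\alpha$ for some $\alpha$.

By (3),
$$\iota^*P_\Omega\iota=\kappa G,\qquad \kappa=2\theta n_3T/\ell^2, \tag{4}$$
and $\kappa$ stays bounded away from zero.

### B. The sampled tensor

The next proof bounds a singular value through its multiplicity, as in Gowers's work on quasirandom groups [13]. We use the following standard fact [14]: for $m\ge5$, every irreducible representation of $S_m$ other than the trivial and sign representations has dimension at least $m-1$.

**Lemma 1.** *For large $T$ and every $\mathcal X$, we have $P_\Omega\iota(\mathcal X)=\kappa\,\iota(G\mathcal X)+\mathcal W$, where*
$$\mathcal U^T*\mathcal W=0,\qquad \mathcal W*\mathcal V=0,\qquad \|\mathcal W\|_{\rm op}\le\sqrt{\frac{2n_3\kappa}{T-1}}\,\|\mathcal X\|_G.$$

*Proof.* Let $F$ be the frontal slice $g=0$ of $P_\Omega\iota(\mathcal X)$. The whole tensor has entries $F(a,gb)$.

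The group $H^T$ acts on patterns by translating the label at each position, and $S_T$ acts by permuting positions. Both $\mathcal S$ and $\mu$ are invariant under the simultaneous action on $a$ and $b$. Hence $F$ intertwines the actions on functions of column patterns and of row patterns.

Over $\mathbb C$, decompose these function spaces according to the characters $\chi=(\chi_z)$ of $H^T$. The map $F$ respects this decomposition. Call the number of nontrivial $\chi_z$ the *level* of $\chi$. An eigenfunction vanishes on patterns that leave such a position empty, so only levels at most $\ell\max(n_1,n_2)\le T-2$ occur. There are four cases.

1. *The level is at most one and $\chi$ is trivial on signs.* Reversing all signs of $b$ negates $F(a,b)$ and fixes the eigenfunctions. So $F$ vanishes on this eigenspace.

2. *The level is one, at $z$, and $\chi_z$ is nontrivial on $\mathbb Z_M$.* The entries of $\mathcal A_\alpha$ are even, so $F(a,b)\ne0$ requires at least two matches. Averaging $F$ over the $\mathbb Z_M$ label of $b$ at a match other than $z$ removes its dependence on the $\mathbb Z_M$ label at $z$. So $F$ again vanishes on the eigenspace.

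3. *The level is one, at $z$, in the remaining case.* An eigenfunction is a fixed character of the label at $z$, multiplied by a function of the unlabelled coloring. The invariants of the stabilizer $S_{T-1}$ are those for which the second factor depends only on the color at $z$. Over all characters in this case, they span $\mathscr V=\operatorname{span}\{v_{j,t,z}\}$ on columns and $\mathscr U=\operatorname{span}\{u_{i,t,z}\}$ on rows. The sign representation does not occur, because every coloring is fixed by a transposition of two empty positions. All other constituents therefore have dimension at least $T-2$. Moreover, $\chi$ has $T$ images under $S_T$.

4. *The level is at least two.* Then $\chi$ has at least $\binom T2$ images under $S_T$.

It follows that $F=F_0+F_1$, where $F_0$ maps $\mathscr V$ to $\mathscr U$ and $F_1$ maps $\mathscr V^\perp$ to $\mathscr U^\perp$. Singular subspaces of $F_1$ are invariant under both groups. Each nonzero singular value of $F_1$ thus has multiplicity at least $\binom T2$, which gives
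$$\|F_1\|_{\rm op}^2\le\|F\|^2\Big/\binom T2.$$

Put $\mathcal W(a,b,g)=F_1(a,gb)$. The two orthogonality relations hold because $\mathscr U^\perp$ and $\mathscr V^\perp$ are invariant. The norm bound follows from $\|\mathcal W\|_{\rm op}\le n_3T\|F_1\|_{\rm op}$ and $n_3T\|F\|^2=\kappa\|\mathcal X\|_G^2$.

Finally, $F_0$ preserves characters and commutes with permutations. It therefore has the form
$$F_0=\sum_{i,j,t,t',z}\mathcal X'(i,j,t'-t)\,u_{i,t,z}v_{j,t',z}^T$$
for some $\mathcal X'$. The tensor with entries $F_0(a,gb)$ is then $\iota(\mathcal X')$. Applying $\iota^*$ and (4) gives $\mathcal X'=\kappa G\mathcal X$. $\square$

*Proof of Theorem 1.* (a) Let $\mathcal U_0$ be the left factor of a reduced t-SVD of $\mathcal Y$, with $r$ lateral slices. The left factor for $\iota(\mathcal Y)$ is $\mathcal U*\mathcal U_0$. Each pattern uses each color at $\ell$ distinct positions, so every horizontal slice of this factor has squared norm $r/N_1$. The right factor is treated in the same way. The statement on nonzero entries follows from (3), because each coordinate tensor occurs as $\mathcal S$ with probability bounded away from zero.

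(b) All frontal slices of $\Omega$ are column permutations of one adjacency matrix $O$. The group action is transitive on each kind of pattern, so $O$ is biregular. The expected number of matches is $n_1n_2\ell^2/T\le\epsilon$, so its density $\nu$ is at least $1-\epsilon$.

Every nonzero invariant subspace orthogonal to the constants has dimension at least $T-1$. At positive level this follows by permuting characters, and at level zero it follows from the stated fact about $S_T$. Therefore $\sigma_2(O)^2\le\nu N_1N_2/(T-1)$, whereas $\sigma_1(O)^2=\nu^2N_1N_2$.

(c) Suppose that the estimates correspond before iteration $k$, and apply Lemma 1 to $\mathcal E_k$. Every Fourier slice of $G\mathcal E_k$ has $\sigma_s>0$. For large $T$, the $s$ leading singular values in each slice of the new residual therefore come from $\kappa\iota(G\mathcal E_k)$. Up to scale, the new atoms are the images of the original atoms. By (4), the least squares objectives differ by the factor $\kappa$. Induction proves (c).

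(d) Let $\mathcal X_0$ be a minimizer of the original problem. There is a tensor $\mathcal Z$ with $\|G\mathcal Z\|_{\rm op}\le1$ and $\langle G\mathcal Z,\mathcal X_0\rangle=\|\mathcal X_0\|_*$. By Lemma 1,
$$\mathcal C=\kappa^{-1}P_\Omega\iota(\mathcal Z)=\iota(G\mathcal Z)+\mathcal W/\kappa,$$
where $\|\mathcal W/\kappa\|_{\rm op}<1$ for large $T$. Thus $\|\mathcal C\|_{\rm op}\le1$, and every completion $\mathcal X$ satisfies
$$\|\mathcal X\|_*\ge\langle\mathcal C,\mathcal X\rangle=\|\mathcal X_0\|_*.$$
The completion $\iota(\mathcal X_0)$ attains equality. Conversely, equality forces the singular vectors of each Fourier slice of $\mathcal X$ into the singular subspaces of $\mathcal C$ with singular value one. Hence $\mathcal X=\mathcal U*\mathcal X'*\mathcal V^T$ for some $\mathcal X'$ of size $n_1\times n_2\times n_3T$.

If $a$ and $b$ have no match, the entry $(a,b,0)$ is observed and equals zero for every choice of their signs. This entry is a bilinear form in the signs, so all its coefficients vanish. Varying $a$ and $b$ gives $\mathcal X'(i,j,(t,z))=0$ whenever $z\ne0$. Thus $\mathcal X$ lies in the range of $\iota$, and (4) completes the proof. $\square$

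The third mode is essential. Suppose that $X=UEV^T$ is a matrix, where $U$ and $V$ have orthonormal columns and rows of equal norm. Its entrywise square has nuclear norm at most $n_1n_2\|E\|^2/\sqrt{N_1N_2}$. As in [7], a biregular sampling set of density $\nu$ then satisfies
$$\big|\|P_\Omega X\|^2-\nu\|X\|^2\big|\le n_1n_2(\sigma_2/\sigma_1)\|E\|^2.$$
As $\sigma_2/\sigma_1\to0$, such matrix embeddings produce only multiples of the identity.

### C. Prescribed convergence curves

**Corollary 1.** *Let $1=r_1>r_2>\dots>r_{K+1}>0$ be rational. There are completion problems with properties (a) and (b), with a target of tubal rank one, such that:*

- *nuclear norm minimization recovers the target uniquely;*
- *both versions of LRAP with $s=1$ have $\|\mathcal R_k\|^2=r_k\|\mathcal R_1\|^2$ for $k\le K+1$;*
- *their first $K$ estimates are orthogonal to the target.*

*Proof.* Use matrices with indices $0,\dots,K$, and let $\delta_j$ be the $j$-th diagonal matrix unit. Let $G$ be the identity on off-diagonal entries. On the diagonal, set
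$$G_{00}=1,\qquad G_{0j}=G_{j0}=K+2-j,\qquad G_{jj}=\frac{(K+2-j)^2}{r_j-r_{j+1}}\qquad(1\le j\le K),$$
with all other coefficients zero. The Schur complement at index $0$ is $r_{K+1}>0$, so $G$ is positive definite. Take the target $\delta_0$.

After the atoms $\delta_1,\dots,\delta_{k-1}$, both versions have
$$\mathcal E_k=\delta_0-\sum_{1\le j<k}(G_{0j}/G_{jj})\delta_j,$$
because these atoms are $G$-orthogonal. The matrix $G\mathcal E_k$ is diagonal. Its entries are $r_k$ at index $0$, zero for $1\le j<k$, and $K+2-j\ge2$ for $j\ge k$. So the next atom is $\delta_k$, and $\|\mathcal E_k\|_G^2=r_k$. Apply Theorem 1. $\square$

For $K=1$, the residual can be arbitrarily small while the relative error exceeds one. For large $K$, the residual can remain almost constant for arbitrarily many iterations.

## IV. Convergence Analysis

Corollary 1 shows that a general rate for $s=1$ must depend on the size of the tensor. We now improve the known dependence. The factor $1-p$ is attained in one step only by a residual with a flat spectrum. The proof accounts for the progress that must be made while the spectrum becomes flat again.

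**Theorem 2.** *Let $p=s/n\le1/3$. For every $\Phi$, every target and both versions of LRAP,*
$$\|\mathcal R_{k+1}\|^2\le e^{\pi\sqrt p/2}\exp\!\Big(-k\big(p+\tfrac\pi2p^{3/2}-p^2\big)\Big)\|\mathcal R_1\|^2\qquad(k\ge0).$$

*Proof.* We may assume that the residuals are nonzero. Fix an iteration and put $\rho=\|\mathcal R_{k+1}\|/\|\mathcal R_k\|$. Define
$$\xi_j=\sqrt n\,\frac{\sigma_j(\mathcal R_k)}{\|\mathcal R_k\|},\qquad \xi'_j=\sqrt n\,\frac{\sigma_j(\mathcal R_{k+1})}{\|\mathcal R_{k+1}\|},\qquad \zeta_j=\xi_{j+s},$$
with $\xi_j=0$ for $j>n$. A bar denotes the mean over $1\le j\le n$. Put
$$t=\frac1n\sum_{j\le s}\xi_j^2,\qquad \Delta=\frac1n\sum_{s<j\le n}(1-\xi_j^2)_+.$$

The normal equations make $\mathcal R_{k+1}$ orthogonal to the new atoms and to $\mathcal R_k-\mathcal R_{k+1}$. Apply (2) to $\mathcal R_{k+1}$ and to $\mathcal R_k$ with its $s$ leading terms removed. This gives $\rho\le\overline{\zeta\xi'}$, or equivalently
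$$2(1-\rho)\ge t+\overline{(\zeta-\xi')^2}. \tag{5}$$

Let $\psi(u)=\int_u^\infty\sqrt{(1-v^2)_+}\,dv$ for $u\ge0$. This function is convex and nonincreasing, and $\psi(0)=\pi/4$. Put $\Psi_k=\overline{\psi(\xi)}$, which lies in $[0,\pi/4]$. Convexity gives
$$2\sqrt p\,(\psi(u)-\psi(v))\le2\sqrt p\,|\psi'(u)|\,|u-v|\le p(1-u^2)_++(u-v)^2.$$
We also have $\overline{(1-\zeta^2)_+}=p+\Delta$ and $\overline{\psi(\zeta)}\ge\Psi_k+p\pi/4-p\psi(\xi_s)$. Substitution in (5) yields
$$2(1-\rho)\ge\big[t-p\Delta-2p^{3/2}\psi(\xi_s)\big]+\tfrac\pi2p^{3/2}-p^2+2\sqrt p\,(\Psi_k-\Psi_{k+1}). \tag{6}$$

We claim that the bracket is at least $p$. If $\xi_s\ge1$, then $\psi(\xi_s)=0$ and $t/p\ge\xi_s^2$. Hence
$$t/p-1=\frac1n\sum_{s<j\le n}(t/p-\xi_j^2)\ge\Delta,$$
as required. If $\xi_s<1$, then $\Delta=t-p$. Since $p\le1/3$,
$$t-p-p\Delta=(1-p)\Delta\ge(1-p)^2(1-\xi_s^2)\ge2p^{3/2}\psi(\xi_s).$$
This proves the claim. Now use $-\log\rho^2\ge2(1-\rho)$ and sum (6) over the iterations. $\square$

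## V. Slowly Convergent Completion Problems

**Theorem 3.** *There are absolute constants $p_0,C>0$ with the following property. Let $p=s/n\le p_0$, and put*
$$q=\begin{cases}1-p-Cp^{3/2}&\text{for the standard version},\\[2pt] 1-p-\sqrt{8/3}\,p^{3/2}-Cp^2&\text{for the economic version}.\end{cases}$$
*There is $c=c(n,s)>0$ such that, for each version and every $K$, some completion problem of size $n\times n_2\times n_3$ with $n_2\ge n$ satisfies*
$$\|\mathcal R_{k+1}\|^2\ge c\,q^k\|\mathcal R_1\|^2\qquad(0\le k\le K),$$
*however ties are resolved. Its target has tubal rank one. The dimensions $n_2$ and $n_3$ depend on $K$.*

Like (1), this theorem concerns residuals only. Its targets need not be determined by their samples.

The embedding of Section III adds too many rows for this purpose. We use an approximate embedding with few rows for a smaller class of operators.

### A. An embedding with few rows

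Let $D$ be a finite set, and let $\lambda$ assign a row to each of its elements. For $x\in\mathbb R^D$, let $A(x)$ be the matrix whose column $j$ contains $x_j$ in row $\lambda(j)$ and zeros elsewhere. Its rows are orthogonal, so its singular values are its row norms.

A *core with $L_0$ rows* consists of a set $D\subset\mathbb Z_m$, a map $\lambda:D\to\{0,\dots,L_0-1\}$, a target $y\in\mathbb R^D$ and a matrix $G$. We require $G$ to be the principal submatrix on $D$ of a real symmetric circulant with eigenvalues in $(0,1]$. Identify $x$ with $A(x)$, and run the pursuit for $(G,y)$ with one atom per step.

An error $e$ is *$d$-admissible* if $A(Ge)$ has a unique row of largest norm and
$$\|e\|_G^2-\|Ge\|^2<d\,\sigma_1(A(Ge))^2. \tag{7}$$

**Lemma 2.** *Suppose that the first $K$ errors of a core are $d$-admissible and that $s(L_0+d)\le n$. Then its first $K+1$ relative residuals can be approximated arbitrarily well by those of the same version of LRAP, with $s$ atoms per step, on completion problems of size $n\times n_2\times n_3$. Here $n_2\ge n$, the target has tubal rank one, and ties may be resolved arbitrarily.*

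*Proof. Step 1: a Fourier projector.* The nonzero generators of each least squares space of the core are linearly independent. Indeed, the old generators are $G$-orthogonal to the error, while the new atom is not. The first $K$ steps therefore depend continuously on $G$.

We may thus assume that the eigenvalues of the circulant are $|B_\xi|/m'$, where $m'$ is odd and $B_\xi=-B_\xi=B_{-\xi}\subset\mathbb Z_{m'}$. On $\mathbb Z_m\times\mathbb Z_{m'}$, let $Q$ project onto the characters $(\xi,t)$ with $t\in B_\xi$. This projector is real, and its principal submatrix on $D\times\{0\}$ is $G$. If $e$ is supported there, the part of $Qe$ outside that set has squared norm $\|e\|_G^2-\|Ge\|^2$.

Put $\Lambda=\mathbb Z_m\times\mathbb Z_{m'}\times\mathbb Z_d\times\mathbb Z_s$, with $Q$ acting on the first two coordinates. Give each value of the last coordinate its own $L_0+d$ rows. Points over $D\times\{0\}$ keep their core rows. Every other point goes to one of the $d$ additional rows, according to its third coordinate. Denote this labelling again by $\lambda:\Lambda\to\mathbb Z_n$.

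As target, take $s$ copies of $y$, constant in the third coordinate and multiplied by distinct numbers sufficiently close to one. By (7), the $s$ largest residual rows are the selected core rows of the $s$ copies. Their norms are distinct and exceed all the others. Each copy follows the core run. This also holds for the economic version, since the optimal coefficient of the previous estimate is the same in every copy. It remains to approximate this run for $Q$.

*Step 2: making $Q$ act entry by entry.* For $x\in\mathbb R^\Lambda$ and $\omega\in\Lambda^J$, define a matrix $B_x(\omega)$ with rows $a\in\mathbb Z_n$ and columns $(a,l)$, where $1\le l\le J$. Its entry at $(a,(a,l))$ is
$$\sqrt{|\Lambda|/J}\;x(\omega_l)\qquad\text{if }a=-\sum_{l'\ne l}\lambda(\omega_{l'}).$$
All other entries are zero. The condition on $a$ does not involve $\omega_l$; this is the familiar sum trick from hat-guessing puzzles. Applying $Q$ in the variable $\omega_l$ to each entry $(a,(a,l))$ therefore turns $B_x$ into $B_{Qx}$. The mean of $\|B_x(\omega)\|^2$ is $\|x\|^2$.

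Let $N_g(\omega)$ count the coordinates of $\omega$ equal to $g$. Define $\widetilde B_x$ by replacing the factor $\sqrt{|\Lambda|/J}$ with $N_{\omega_l}^{-1/2}$, and set $\widetilde B_x(\omega)=0$ if some $N_g$ vanishes. By the law of large numbers, $\widetilde B_x-B_x\to0$ in mean square as $J\to\infty$.

The entry coming from $\omega_l$ lies in row $\lambda(\omega_l)-\sum_{l'}\lambda(\omega_{l'})$. Hence, whenever all $N_g$ are positive,
$$\widetilde B_x(\omega)=U_\omega A(x)V_\omega^T, \tag{8}$$
where $U_\omega$ is a cyclic shift and $V_\omega$ has orthonormal columns. Neither depends on $x$.

*Step 3: real tensors.* Write $\Lambda^J=\prod_i\mathbb Z_{m_i}$, and choose large distinct primes $P_i>3$. Pull functions back to the cyclic group $\Gamma=\prod_i\mathbb Z_{P_i}$ by the maps $u_i\mapsto\lfloor m_iu_i/P_i\rfloor$. Mean square norms are preserved in the limit.

The step function $v\mapsto\exp(2\pi\mathrm i\,b\lfloor m_iv\rfloor/m_i)$ on $\mathbb R/\mathbb Z$ has only frequencies congruent to $b$ modulo $m_i$. Approximate it by a partial Fourier sum and use Riemann sums. This shows that the pullback of the character $b$ has asymptotically all its Fourier mass on the integers in $(-P_i/2,P_i/2)$ congruent to $b$. Thus the entrywise operations of Step 2 become, up to vanishing error, projections onto sets of characters of $\Gamma$.

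Extend each function $f$ on $\Gamma$ to the cyclic group $\Gamma\times\mathbb Z_3$. On the layers $1$, $-1$ and $0$, give it the values $\sqrt{3/2}\,f(u)$, $\sqrt{3/2}\,\overline{f(-u)}$ and $0$, where the bar now denotes complex conjugation. This extension preserves mean square norms and commutes with the projections. It is conjugate symmetric, so it is the Fourier transform of a real tube. Keeping a set of characters means keeping a set of entries of that tube.

We obtain a sequence of linear maps $\jmath$ into real tensors, and of sampling sets $\Omega$, such that
$$\|\jmath x\|\to\|x\|,\qquad \|P_\Omega\jmath x-\jmath Qx\|\to0\qquad(x\in\mathbb R^\Lambda). \tag{9}$$
Each Fourier slice of $\jmath x$ is zero or a fixed multiple of (8).

*Step 4: convergence of the runs.* Let $Z_j$ and $Z'_j$ be best rank-$j$ approximations of matrices $Z$ and $Z'$. Suppose that $\vartheta=\sigma_{j+1}(Z)/\sigma_j(Z)<1$, and put $E=Z'_j-Z_j$.

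Optimality of $Z'_j$ gives $\|E\|^2\le2\operatorname{Re}\langle Z'-Z_j,E\rangle$. For $\vartheta>0$, the matrix $Z_j$ is also a best rank-$j$ approximation of $Z_j+(Z-Z_j)/\vartheta$. This gives $2\operatorname{Re}\langle Z-Z_j,E\rangle\le\vartheta\|E\|^2$, which is trivial for $\vartheta=0$. Hence
$$\|Z'_j-Z_j\|\le\frac{2}{1-\vartheta}\|Z'-Z\|.$$
The constant does not depend on the dimensions. For $Z=0$ we have $\|Z'_j\|\le\|Z'\|$ instead.

Apply these bounds in each Fourier slice, for $j\le s$. If a residual for $(P_\Omega,\jmath y)$ differs by $o(1)$ from the image of the residual in Step 1, the same holds for its atoms. By (9), the least squares Gram matrices converge to their invertible counterparts in Step 1. The next residual therefore also converges. Induction covers all $K$ iterations.

Finally, column $(a,l)$ is sampled only in row $a$, and $\jmath y$ vanishes elsewhere in that column. Replace every horizontal slice of $\jmath y$ by the sum of all its horizontal slices. This preserves the samples and gives a target of tubal rank one. $\square$

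### B. A core for the standard version

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds. Let $L\ge2$, $\gamma=1+C_1/L$, $d>\gamma$ and $\rho=\sqrt{1-\gamma/d}$. For every $K$, some core with $L$ rows has $d$-admissible standard errors satisfying $\|e_{k+1}\|_G\ge c(L,d)\rho^k\|y\|_G$ for $0\le k\le K$.*

*Proof.* Put $\Pi_0(j)=(L-|j|)_+/L^2$. Let $\Pi=\theta\Pi_0$, where $\theta<1$ is chosen so that $\sum_j\Pi(j)\rho^j=1$. Take
$$D=\{0,\dots,K\},\qquad \lambda(j)=j\bmod L,\qquad G_{ij}=\delta_{ij}-\Pi(i-j).$$
The symbol of $\Pi_0$ is $\varphi(\omega)=\sin^2(L\omega/2)/(L^2\sin^2(\omega/2))\in[0,1]$. Hence $G$ is a principal submatrix of a circulant of the required kind. Define $y$ by $(Gy)_j=\sum_{i<0}\Pi(j-i)\rho^i$.

Consider the least squares fit on the indices $0,\dots,k-1$. Extend its coefficients to a sequence $u^k$ on $\mathbb Z$ by putting $u_i^k=\rho^i$ for $i<0$ and $u_i^k=0$ for $i\ge k$. Write $\Pi u$ for the convolution of $\Pi$ and $u$. The normal equations say that $u^k=\Pi u^k$ on $[0,k)$.

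Since $\sum_j\Pi(j)<1$, a solution of this equation that is nonnegative outside the interval is nonnegative inside it. The sequences $\rho^i$ and $\rho^{-i}$ are both solutions. Comparison gives, in order,
$$0\le u_i^k\le\rho^i,\qquad u_i^k\ge\rho^i-\rho^{2k-i},\qquad u_{i+1}^{k+1}\le\rho u_i^k. \tag{10}$$

For the error $e$ of this fit, $(Ge)_j$ is zero for $j<k$ and equals $\sum_{i<k}\Pi(j-i)u_i^k$ for $j\ge k$. It vanishes for $j\ge k+L-1$, so each row has at most one nonzero entry. The unique largest entry is at $j=k$; call it $a_k$. Thus the pursuit selects the indices $0,1,\dots,K$ in order. By (10),
$$a_0\le1,\qquad a_{k+1}\le\rho a_k,\qquad a_k\ge\Pi(1)(\rho^{-1}-\rho)\rho^k.$$

Selecting index $k$ lowers the squared $G$-norm of the error by $a_k^2/v_k$. Here $v_k\le1$ is the minimum of $\|z\|_G^2$ over the coefficient vectors of monic polynomials of degree $k$. Jensen's inequality and Jensen's formula give the Szegő bound
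$$v_k\ge\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log(1-\varphi(\omega))\,d\omega\Big).$$
For $|\omega|\le2\pi/L$, the identity $1-\varphi=\sum_j\Pi_0(j)(1-\cos j\omega)$ bounds $1-\varphi$ below by a constant times $L^2\omega^2$. For the other $\omega$, we have $\varphi\le\pi^2/(L\omega)^2\le1/4$. The integral is therefore $O(1/L)$, and $v_k\ge1/\gamma$ for a suitable $C_1$.

The error is zero once all indices have been selected. Consequently,
$$a_k^2\le\|e_{k+1}\|_G^2=\sum_{j=k}^K\frac{a_j^2}{v_j}\le\frac{\gamma a_k^2}{1-\rho^2}=d\,a_k^2.$$
This gives (7) and the lower bound. $\square$

### C. A core for the economic version

**Lemma 4.** *Let $L\ge2$ and $d\ge2L$, and define $\rho_0>0$ by*
$$1-\rho_0^2=\frac{L/(L-1)}{d+\frac L3(1-2L/d)}.$$
*Some core with $L+1$ rows has $d$-admissible economic errors satisfying $\|e_{k+1}\|_G\ge c(L,d)\rho_0^k\|y\|_G$ for all $k\ge0$.*

*Proof.* For $0<\rho<1$, put
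$$b=\Big(\sum_{j=1}^{L-1}\rho^{-j}\Big)^{-1}<\frac1{L-1},\qquad \mu=\frac b{1+b}<\frac1L,\qquad G=(1-\mu)\oplus(I_L-\mu\mathbf 1\mathbf 1^T).$$
This is a principal submatrix of the circulant on $\mathbb Z_{2L}$ with entries $\delta_{ij}-\mu\mathbf 1_{\{i\equiv j\bmod2\}}$, whose eigenvalues are $1$ and $1-\mu L$. Number the coordinates of $G$ from $0$ to $L$, and give each its own row. Let $\delta_j$ denote the coordinate vectors.

Subtract from an error $e$ its $G$-orthogonal projection on $\delta_0$ and $\delta_1$, and then renumber $1,\dots,L$ cyclically. The effect on $x=Ge$ is the linear map
$$\mathsf Tx=(0,\ x_2+bx_1,\ \dots,\ x_L+bx_1,\ 0).$$
It has eigenvalue $\rho$, with eigenvector given by $f_0=0$ and $f_i=b\sum_{j=1}^{L-i}\rho^{-j}$. In particular, $1=f_1>\dots>f_L=0$. The block of $\mathsf T$ on the coordinates $1,\dots,L-1$ is nonnegative and primitive. By the Perron–Frobenius theorem, $\rho$ is simple and strictly dominant.

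For $e=G^{-1}f$, this step lowers the squared $G$-norm by $1/(1-\mu)=1+b$. Thus $\|e\|_G^2=(1+b)/(1-\rho^2)$. Also $f_i\ge\rho^L(L-i)/(L-1)$ for $i\ge1$, so $\|f\|^2\ge\rho^{2L}L/3$.

At $\rho=\rho_0$ we have $\rho^{2L}\ge1-2L/d$, and (7) follows. The inequality is strict, so we may fix $\rho$ slightly larger than $\rho_0$. All errors with $Ge$ in a sufficiently narrow cone around $f$ are then admissible and select coordinate $1$.

Take $y=h\delta_0+G^{-1}f$ with $h$ large. The first step selects coordinate $0$ and leaves the error $G^{-1}f$. It is admissible because $\mu(1-\mu)<d(1-\mu)^2$.

Later errors are bounded independently of $h$, so every later estimate points within angle $O(1/h)$ of $\delta_0$. While $x=Ge$ remains in the cone, an economic step followed by renumbering therefore has the form
$$x\longmapsto\mathsf Tx+O(\|x\|/h),$$
uniformly in the iteration.

Write $x=\alpha f+w$, with $w$ in the complementary invariant subspace of $\mathsf T$. Choose a norm $|\cdot|$ there in which $\mathsf T$ has norm less than $\rho$. For small $\eta$ and then large $h$, the cone $|w|\le\eta\alpha$ is preserved, and each step multiplies $\alpha$ by at least $\rho_0$. This proves the lemma. $\square$

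*Proof of Theorem 3.* Put $n'=\lfloor n/s\rfloor$, so that $1/n'=p+O(p^2)$.

For the standard version, use Lemma 3 with $L=\lceil\sqrt{n'}\rceil$ and $d=n'-L$. Then $1-\rho^2=p+O(p^{3/2})$.

For the economic version, use Lemma 4 with $L=\lceil\sqrt{3n'/2}\rceil$ and $d=n'-L-1$. Then
$$1-\rho_0^2=\frac1{n'}\Big(1+\frac1L+\frac{2L}{3n'}+O(1/n')\Big)=p+\sqrt{8/3}\,p^{3/2}+O(p^2).$$

In both cases, apply Lemma 2 with an approximation error smaller than half of the last relative residual of the core. $\square$

## VI. Conclusion

Incoherence and dense expander sampling do not prevent LRAP from reproducing any finite nondegenerate run of a rational sensing problem. They therefore cannot replace TRIP in the error bound of [1].

The residual bound of [1] can be improved. For small $p=s/n$, with the other two dimensions unrestricted, Theorems 2 and 3 show that the best asymptotic factor is $1-p-\Theta(p^{3/2})$ for both completion and sensing.

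We have not determined the exact coefficient of $p^{3/2}$. As $p\to0$, it is at least $\pi/2\approx1.571$ for both versions and at most $\sqrt{8/3}\approx1.633$ for the economic version. We also leave open whether the exact embedding can be given polynomial size.
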